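# One Small Model for Completeness and Complexity in Multi-Agent Knowing How Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short joint proof of the two main results of Areces, Fervari, Saravia and Velázquez-Quesada on the uncertainty-based logic of *knowing how*: strong completeness of its axiom system, and NP-completeness of its satisfiability problem (hardness assumes infinitely many propositional symbols). Both follow from one model and one induction. We take as an axiom the schema $\mathsf{Kh}_i(\bot,\varphi)$, which the original proof uses as a theorem, and we show that this correction is necessary when there are two or more agents. The same model yields the corresponding known results for Wang's single-agent logic.

## 1 Introduction

Logics of *knowing how* describe the goals that an agent is able to guarantee. In the framework of Wang [9, 10], a formula $\mathsf{Kh}(\psi,\varphi)$ holds in a labeled transition system (LTS) when some plan takes all $\psi$-states to $\varphi$-states without getting stuck. Areces, Fervari, Saravia and Velázquez-Quesada [3] proposed a multi-agent version, in which an agent may lack some plans and may confuse others. Their main results are a strongly complete axiomatization and the NP-completeness of satisfiability.

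The argument in [3] has two stages. The first builds a canonical model from maximal consistent sets, states four auxiliary properties of it, and proves a truth lemma. The second extracts a small model by a recursive selection function, and shows by another induction that truth is preserved. The extended version [4] also proceeds by selection from the canonical model. For Wang's logic, a $\Sigma_2^p$ upper bound was obtained in [2] and recently improved to NP in [1]. The latter proof analyzes positive, negative and mixed conjunctions of unnested $\mathsf{Kh}$-formulas, and reduces the problem to S5.

This paper shows that one stage suffices. A truth lemma for a set $\Sigma$ of formulas only needs the model to get the *inclusions between members of $\Sigma$* right. We therefore start with one propositional counterexample to each inclusion that should fail, and define the actions afterwards. When $\Sigma$ is the whole language, this gives completeness. When $\Sigma$ is finite, the model is already small. No selection function, second induction, removal of nested modalities or translation is needed.

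Several ingredients come from earlier work. Interpreting an action as the product of a precondition and a postcondition goes back to Wang's canonical model. Such actions are used in [1, 2, 3], and our use of the axioms KhE and KhA follows [3]. Keeping one witness per existential requirement is Ladner's argument for S5 [6], and comparing subformulas in pairs is familiar from Vardi's work on non-normal modal logics [8]. Witnesses for failed inclusions also occur in the selection function of [3] and in the translation of [1]. The simplification here is to take these witnesses as the whole model, for finite and infinite $\Sigma$ alike.

**Our contributions.** (i) We derive strong completeness and membership in NP from a single truth lemma, with a quadratic bound on the number of states. (ii) We show that, for two or more agents, the system printed in [3] must be supplemented with the schema COND, which [3] states as derivable. Our completeness theorem is for the system with COND. (iii) We recover, from the same model, the completeness theorem of [9] and the NP upper bound of [1].

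**Outline.** Section 2 presents the logic and proves soundness. Section 3 builds the model and applies it to completeness (Section 3.1), complexity (Section 3.2) and Wang's logic (Section 3.3). Section 4 concludes.

## 2 A logic of knowing how under uncertainty

**Syntax and semantics.** Fix a countable non-empty set $\mathsf{Prop}$ of propositional symbols, a countably infinite set $\mathsf{Act}$ of actions, and a finite non-empty set $\mathsf{Agt}$ of agents.

**Definition 1.** Formulas are given by
$$\varphi ::= p \mid \neg\varphi \mid \varphi\vee\varphi \mid \mathsf{Kh}_i(\varphi,\varphi) \qquad (p\in\mathsf{Prop},\ i\in\mathsf{Agt}).$$
The remaining Boolean connectives, $\bot$ and $\top$ are the usual abbreviations. As in [3], let $\mathsf{A}\varphi:=\bigvee_{i\in\mathsf{Agt}}\mathsf{Kh}_i(\neg\varphi,\bot)$ and $\mathsf{E}\varphi:=\neg\mathsf{A}\neg\varphi$.

**Definition 2 (Plans).** An *LTS* $\langle W,R,V\rangle$ consists of a non-empty set $W$ of states, a relation $R_a\subseteq W\times W$ for each $a\in\mathsf{Act}$, and a map $V:W\to 2^{\mathsf{Prop}}$. A *plan* is a sequence $a_1\dots a_m$ of actions, with $m\ge 0$.

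Given a plan and $X\subseteq W$, put $X_0:=X$ and let $X_k$ be the image of $X_{k-1}$ under $R_{a_k}$. The plan is *strongly executable* on $X$ if, for $1\le k\le m$, every state of $X_{k-1}$ has an $R_{a_k}$-successor. It *leads from $X$ to $Y$* if, in addition, $X_m\subseteq Y$.

**Definition 3 (Uncertainty-based semantics).** An $\mathrm{LTS}^U$ $\langle W,R,S,V\rangle$ is an LTS together with, for each agent $i$, a non-empty family $S_i$ of pairwise disjoint non-empty sets of plans. These are the indistinguishability classes of the plans available to $i$.

The truth set of $p$ is $[\![p]\!]:=\{w\mid p\in V(w)\}$, and the Boolean clauses are standard. The set $[\![\mathsf{Kh}_i(\psi,\varphi)]\!]$ is $W$ if there is $\pi\in S_i$ all of whose plans lead from $[\![\psi]\!]$ to $[\![\varphi]\!]$. Otherwise it is empty.

**Axiomatization.** Let $\mathcal{L}^U$ be the following system.

| Name | Axiom or rule |
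|---|---|
| TAUT | all instances of propositional tautologies |
| MP | from $\vdash\varphi$ and $\vdash\varphi\to\psi$ infer $\vdash\psi$ |
| NECA | from $\vdash\varphi$ infer $\vdash\mathsf{A}\varphi$ |
| DISTA | $\mathsf{A}(\varphi\to\psi)\to(\mathsf{A}\varphi\to\mathsf{A}\psi)$ |
| TA | $\mathsf{A}\varphi\to\varphi$ |
| 4KhA | $\mathsf{Kh}_i(\psi,\varphi)\to\mathsf{A}\mathsf{Kh}_i(\psi,\varphi)$ |
| 5KhA | $\neg\mathsf{Kh}_i(\psi,\varphi)\to\mathsf{A}\neg\mathsf{Kh}_i(\psi,\varphi)$ |
| COND | $\mathsf{Kh}_i(\bot,\varphi)$ |
| KhE | $(\mathsf{E}\psi\wedge\mathsf{Kh}_i(\psi,\varphi))\to\mathsf{E}\varphi$ |
| KhA | $(\mathsf{A}(\chi\to\psi)\wedge\mathsf{Kh}_i(\psi,\varphi)\wedge\mathsf{A}(\varphi\to\theta))\to\mathsf{Kh}_i(\chi,\theta)$ |

A set of formulas is *consistent* if no finite conjunction of its members is refutable. *Strong completeness* means that every consistent set is true at some state of some model. By Lindenbaum's lemma [5, Chapter 4], every consistent set extends to a maximal consistent set (MCS).

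**Proposition 1.** $\mathcal{L}^U$ *is sound over* $\mathrm{LTS}^U$*s.*

*Proof.* Definition 2 gives three facts:

- (a) Every plan leads from $\varnothing$ to any set.
- (b) No plan leads from a non-empty set to $\varnothing$.
- (c) A plan leading from $X$ to $Y$ leads from any subset of $X$ to any superset of $Y$.

Since $S_i$ and its members are non-empty, (a) and (b) show that $\mathsf{Kh}_i(\neg\varphi,\bot)$ holds iff $[\![\varphi]\!]=W$. So $\mathsf{A}$ is the universal modality. As the truth of a $\mathsf{Kh}_i$-formula does not depend on the state, the first seven rows are sound. COND, KhE and KhA follow from (a), (b) and (c), respectively. ∎

**Remark 1 (The status of COND).** In [3], COND is not an axiom, but is stated and used as a theorem. With one agent it is indeed derivable. NECA gives $\mathsf{A}\top$, hence $\mathsf{Kh}_i(\neg\top,\bot)$. It also gives $\mathsf{A}(\bot\to\neg\top)$ and $\mathsf{A}(\bot\to\varphi)$, so KhA applies.

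With two or more agents it is not derivable. Take any $\mathrm{LTS}^U$ and any agent $j$, and change the semantic clause for $\mathsf{Kh}_j$ so that it is always false. The other agents still make $\mathsf{A}$ universal, and KhE and KhA hold vacuously for $j$. Thus everything derivable without COND is true at all states, while the valid formula $\mathsf{Kh}_j(\bot,\bot)$ is false.

Adding COND is therefore the least correction under which completeness can hold. Alternatively, one can keep the axioms of [3] and define $\mathsf{A}$ with $\bigwedge$ in place of $\bigvee$. The derivation of COND above then works for every agent, and all our proofs apply unchanged.

## 3 Small canonical models

A *valuation* is a set $v$ of formulas such that $\neg\alpha\in v$ iff $\alpha\notin v$, and $\alpha\vee\beta\in v$ iff $\alpha\in v$ or $\beta\in v$. In other words, it is a propositional truth assignment that treats $\mathsf{Kh}_i$-formulas as atoms. Every MCS is a valuation. A set of formulas is *closed* if it is closed under subformulas and contains $\mathsf{Kh}_i(\bot,\bot)$ for each $i$.

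Fix an MCS $\Gamma$ and a closed set $\Sigma$, and let
$$T:=\{\chi\mid \mathsf{A}\chi\in\Gamma\}.$$
The set $T$ contains all its propositional consequences. Indeed, if $\chi$ is one, then by propositional compactness $\chi_1\to(\dots\to(\chi_k\to\chi))$ is a tautology for some $\chi_1,\dots,\chi_k\in T$. NECA and DISTA then give $\mathsf{A}\chi\in\Gamma$. Hence, whenever $(\alpha\to\beta)\notin T$, we can choose a valuation
$$v_{\alpha,\beta}\supseteq T\cup\{\alpha,\neg\beta\}.$$

**Definition 4 (The model $\mathcal{M}^{\Gamma,\Sigma}$).** Let
$$W:=\{\Gamma\}\cup\{v_{\alpha,\beta}\mid \alpha,\beta\in\Sigma,\ (\alpha\to\beta)\notin T\},\qquad V(v):=v\cap\mathsf{Prop},$$
and write $W_\alpha:=\{v\in W\mid\alpha\in v\}$. Give each formula $\kappa=\mathsf{Kh}_i(\alpha,\beta)$ in $\Gamma\cap\Sigma$ its own action $a_\kappa\in\mathsf{Act}$, and put
$$R_{a_\kappa}:=W_\alpha\times W_\beta,\qquad S_i:=\{\{a_\kappa\}\mid \kappa\in\Gamma\cap\Sigma\text{ has the form }\mathsf{Kh}_i(\alpha,\beta)\}.$$
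All other actions have the empty relation.

There are enough actions because the language is countable. Each $S_i$ consists of singletons and is non-empty by COND, so $\mathcal{M}^{\Gamma,\Sigma}$ is an $\mathrm{LTS}^U$.

**Proposition 2.** *Let $\alpha,\beta\in\Sigma$ and $\kappa=\mathsf{Kh}_i(\alpha,\beta)$.*

1. *$W_\alpha\subseteq W_\beta$ iff $\mathsf{A}(\alpha\to\beta)\in\Gamma$.*
2. *$W_\kappa=W$ if $\kappa\in\Gamma$, and $W_\kappa=\varnothing$ otherwise.*
3. *If $\kappa\in\Gamma$ and $W_\beta=\varnothing$, then $W_\alpha=\varnothing$.*

*Proof.* Every state includes $T$ (for $\Gamma$, by TA).

(1) If $(\alpha\to\beta)\in T$, every state contains $\alpha\to\beta$. Otherwise $v_{\alpha,\beta}\in W_\alpha\setminus W_\beta$.

(2) If $\kappa\in\Gamma$, then $\kappa\in T$ by 4KhA. Otherwise $\neg\kappa\in T$ by 5KhA.

(3) As $\bot\in\Sigma$, item (1) gives $(\beta\to\bot)\in T$. So $\neg\beta\in T$, that is, $\mathsf{A}\neg\beta\in\Gamma$. By KhE, $\mathsf{A}\neg\alpha\in\Gamma$, so every state contains $\neg\alpha$. ∎

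**Lemma 1 (Truth lemma).** *In $\mathcal{M}^{\Gamma,\Sigma}$, we have $[\![\xi]\!]=W_\xi$ for every $\xi\in\Sigma$.*

*Proof.* We use induction on $\xi$. The atomic and Boolean cases hold because states are valuations. Let $\xi=\mathsf{Kh}_i(\psi,\varphi)$. By Proposition 2(2) and the induction hypothesis, it suffices to show that
$$\xi\in\Gamma\quad\text{iff}\quad\text{some } a_\kappa \text{ with }\{a_\kappa\}\in S_i\text{ leads from }W_\psi\text{ to }W_\varphi.$$

($\Rightarrow$) Take $a_\xi$, whose relation is $W_\psi\times W_\varphi$. Every state of $W_\psi$ has a successor by Proposition 2(3), and all successors lie in $W_\varphi$.

($\Leftarrow$) Write $\kappa=\mathsf{Kh}_i(\alpha,\beta)$. If $W_\psi\neq\varnothing$, strong executability puts $W_\psi$ inside $W_\alpha$, and the image of $W_\psi$ is then all of $W_\beta$. Hence
$$W_\psi\subseteq W_\alpha\quad\text{and}\quad W_\beta\subseteq W_\varphi.$$
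If $W_\psi=\varnothing$, the same inclusions hold once we replace $\kappa$ by $\mathsf{Kh}_i(\bot,\bot)\in\Gamma\cap\Sigma$. In both cases, Proposition 2(1) shows that $\Gamma$ contains $\mathsf{A}(\psi\to\alpha)$ and $\mathsf{A}(\beta\to\varphi)$. It also contains $\mathsf{Kh}_i(\alpha,\beta)$, so $\xi\in\Gamma$ by KhA. ∎

The two main theorems now follow from two choices of $\Sigma$.

### 3.1 Completeness

**Theorem 1.** *The system $\mathcal{L}^U$ (that of [3], with COND) is sound and strongly complete over the class of all* $\mathrm{LTS}^U$*s.*

*Proof.* Soundness is Proposition 1. Given a consistent set, extend it to an MCS $\Gamma$ and let $\Sigma$ be the set of all formulas. By Lemma 1, every member of $\Gamma$ is true at the state $\Gamma$ of $\mathcal{M}^{\Gamma,\Sigma}$. ∎

### 3.2 Complexity

Let $\Sigma_\varphi$ be the least closed set containing $\varphi$. Its cardinality is at most linear in the length of $\varphi$.

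**Theorem 2.** *Every formula $\varphi$ satisfiable over* $\mathrm{LTS}^U$*s has a model with at most $|\Sigma_\varphi|^2$ states. The satisfiability problem is in* NP*, and it is* NP*-complete if $\mathsf{Prop}$ is infinite.*

*Proof.* Suppose $\varphi$ holds at some state, and let $\Gamma$ be the set of formulas true there. By soundness, $\Gamma$ is an MCS. By Lemma 1, $\varphi$ holds at the state $\Gamma$ of $\mathcal{M}^{\Gamma,\Sigma_\varphi}$. With $n=|\Sigma_\varphi|$, this model has at most $1+n(n-1)\le n^2$ states. It uses at most $n$ actions, and each class in each $S_i$ consists of a single one of them.

To decide satisfiability, guess an $\mathrm{LTS}^U$ of this size and shape, recording $V$ only on the symbols of $\varphi$. Compute the truth sets of the subformulas bottom-up, and accept if $[\![\varphi]\!]\neq\varnothing$. For a subformula $\mathsf{Kh}_i(\alpha,\beta)$, test whether one of the actions of $i$ leads from $[\![\alpha]\!]$ to $[\![\beta]\!]$. This takes polynomial time.

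With infinitely many symbols, the problem contains propositional satisfiability, so it is NP-hard. (The hardness argument in [3] makes the same assumption tacitly.) ∎

**Remark 2.** For infinite $\mathsf{Prop}$, the quadratic bound is optimal up to a constant factor. Put $P_j:=p_j\wedge\neg(p_1\vee\dots\vee p_{j-1})$, with disjunctions nested to the left, and define $Q_j$ likewise from new symbols $q_j$. The formula
$$\bigwedge_{j=1}^m\big(\mathsf{Kh}_i(\neg Q_j,\top)\wedge\neg\mathsf{Kh}_i(P_j,\top)\big)$$
has $O(m)$ distinct subformulas. It holds on an $m\times m$ grid where $p_j$ marks row $j$, $q_k$ marks column $k$, and $S_i=\{\{a_1\},\dots,\{a_m\}\}$, with $R_{a_k}$ the identity on the complement of column $k$. In any of its models, KhA forces each of the $m^2$ mutually exclusive formulas $P_j\wedge Q_k$ to hold somewhere.

### 3.3 Comparing with the LTS semantics

The proofs of Theorems 1 and 2 are complete. We now show that the same model also serves for Wang's logic. Here there is one agent, and $\mathsf{Kh}(\psi,\varphi)$ holds in an LTS iff some plan leads from $[\![\psi]\!]$ to $[\![\varphi]\!]$. The system $\mathcal{L}^{\mathrm{LTS}}$, as presented in [3], replaces COND, KhE and KhA by
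$$\text{EMP: }\ \mathsf{A}(\psi\to\varphi)\to\mathsf{Kh}(\psi,\varphi),\qquad \text{COMPKh: }\ (\mathsf{Kh}(\psi,\varphi)\wedge\mathsf{Kh}(\varphi,\chi))\to\mathsf{Kh}(\psi,\chi).$$

**Theorem 3 ([9], [1]).** *$\mathcal{L}^{\mathrm{LTS}}$ is sound and strongly complete over LTSs, and satisfiability over LTSs is in* NP.

*Proof.* Soundness is proved as in Proposition 1, using the empty plan for EMP and concatenation for COMPKh.

The system derives KhA by two uses of EMP and two of COMPKh, and hence COND by Remark 1. It also derives KhE. Indeed, KhA turns $\mathsf{Kh}(\psi,\varphi)$ into $\mathsf{Kh}(\neg\neg\psi,\neg\neg\varphi)$, which composes with $\mathsf{A}\neg\varphi=\mathsf{Kh}(\neg\neg\varphi,\bot)$ to give $\mathsf{A}\neg\psi$. So any MCS $\Gamma$ of $\mathcal{L}^{\mathrm{LTS}}$ is an MCS of $\mathcal{L}^U$, and $\mathcal{M}^{\Gamma,\Sigma}$ is defined.

Consider any LTS whose relations are products $R_a=B_a\times C_a$. An action $a$ is strongly executable on a non-empty set $X$ iff $R_a\ne\varnothing$ and $X\subseteq B_a$. The image of $X$ is then the non-empty set $C_a$. Thus $a_1\dots a_m$ leads from $X\neq\varnothing$ to $Y$ iff all $R_{a_k}$ are non-empty and
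$$X\subseteq B_{a_1},\quad C_{a_1}\subseteq B_{a_2},\quad\dots,\quad C_{a_m}\subseteq Y.\tag{$*$}$$
For $m=0$, this condition reads $X\subseteq Y$.

We claim that Lemma 1 holds for the LTS underlying $\mathcal{M}^{\Gamma,\Sigma}$. The only step that changes is ($\Leftarrow$) with $W_\psi\ne\varnothing$, where the witness is now an arbitrary plan. Its actions have non-empty relations, so they come from formulas $\mathsf{Kh}(\alpha_k,\beta_k)\in\Gamma\cap\Sigma$. Condition $(*)$ becomes
$$W_\psi\subseteq W_{\alpha_1},\quad W_{\beta_1}\subseteq W_{\alpha_2},\quad\dots,\quad W_{\beta_m}\subseteq W_\varphi.$$
By Proposition 2(1) and EMP, each of these inclusions $W_\gamma\subseteq W_\delta$ gives $\mathsf{Kh}(\gamma,\delta)\in\Gamma$. COMPKh then yields $\mathsf{Kh}(\psi,\varphi)\in\Gamma$. This proves the claim, and strong completeness follows as in Theorem 1.

As in Theorem 2, a satisfiable formula has a model with at most $n^2$ states and at most $n$ non-empty relations, all of them products. Guess such a model, with the factors $B_a$ and $C_a$, and evaluate bottom-up. A subformula $\mathsf{Kh}(\alpha,\beta)$ is true if $[\![\alpha]\!]\subseteq[\![\beta]\!]$. Otherwise, by $(*)$, its truth is a reachability question in the graph of non-empty actions that has an edge from $a$ to $b$ when $C_a\subseteq B_b$. This takes polynomial time. ∎

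## 4 Final Remarks

We have obtained strong completeness (with COND) and the NP upper bound for the logic of [3] from one construction. The reason it works is that the behaviour of product actions is determined by inclusions between preconditions and postconditions, and a single state is enough to refute an inclusion. For Wang's logic, the two inclusions in the truth lemma become a chain of inclusions, and the states and actions stay the same.

**Future work.** It would be interesting to see whether the construction adapts to knowing how with intermediate constraints [7], whose complexity is raised as a question in [1]. The same can be asked for the weaker notions of executability suggested in [3].
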